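# Rodrigues Charts: Global Stabilization of Control-Affine Systems by One Smooth Feedback on Finitely Many Sheets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Rodrigues parameters (MRP) represent each attitude by at most two points of $\mathbb R^3$, and a single smooth feedback makes their norm decay exponentially. This paper shows that such parameters exist far beyond attitude control. Consider a smooth control-affine system with unconstrained inputs on a connected $n$-manifold $M$. Assume that its input fields have no common zero and that no arc is tangent to all of its vector fields. We prove that there is a surjective local diffeomorphism $\mathbb R^n\to M$ whose lifted system admits a smooth feedback with exponentially decaying norm if and only if the linearization at the target is stabilizable and every state can be steered arbitrarily close to the target. The map can be chosen at most $(n+\kappa)$-to-one, where $\kappa$ input fields suffice to have no common zero. For $\kappa=1$, the bound $n+1$ is optimal. A hybrid path-lifting algorithm transfers the feedback to $M$, robustly and without unwinding. After integrators are added, the theorem applies to every smooth nonlinear system with a connected open input set that meets the two controllability conditions.

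## I. Introduction

### A. Background and Motivation

No continuous feedback globally stabilizes a point of $\mathrm{SO}(3)$ [3]. The MRP offer an unusually simple way around this obstruction. They use no more coordinates than the dimension requires, they give each attitude at most two representatives, and one smooth law stabilizes the lifted dynamics on all of $\mathbb R^3$ [4]. Building on the quaternion lifter of [2], Martins, Cardeira and Oliveira [1] designed a hybrid algorithm that extracts the MRP and switches to the shadow set with hysteresis. They also showed how stability passes between the two spaces.

The appeal of this architecture is that the designer works in one Euclidean space, with one feedback and one Lyapunov function. All topological matters are left to the lifter. The construction in [1] rests on a double cover of $\mathrm{SO}(3)$ by a sphere, so it is natural to suspect an accident of rotation geometry. This paper asks which control systems admit the same architecture, and how many shadow sets they need.

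### B. Related Work

Asymptotically controllable systems can be stabilized by discontinuous feedback [5], also on manifolds [6]. Patchy feedback [7] leads to robust hybrid stabilizers [8] and to patchy control Lyapunov functions [9]. These are the closest general existence results. They use a family of local laws, and the nominal closed loop switches among them on its way to the target. The same holds for funnel composition [10] and LQR-trees [11]. Synergistic designs [12] use several Lyapunov functions. None of these produces a single smooth law on a single copy of $\mathbb R^n$.

Other works change the space on which the feedback is defined. Belabbas and Ko [13] study global stabilization by dynamic feedback on fibre bundles. In optimal control, the stable Lagrangian manifold carries a smooth multivalued feedback, but its projection to the state space can have caustics [14]. Covering maps are non-singular, but they cannot help on $\mathbb R^n$, where smooth stabilization also fails in general [15].

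The key step here is to replace the covering map by a surjective local diffeomorphism. The proof borrows the tree of funnels from [10], [11], the general-position count of overlapping cells from dimension theory, and a flow argument from [16]. Its new ingredient is to flatten the funnels onto hypersurfaces and merge them on disjoint sets of orbits. This joins them into one smooth system with boundedly many sheets. The lower bound is a de Rham version of the cup-length estimate for distributional category [17].

### C. Contributions

1. Under two nondegeneracy assumptions, Theorem 1 characterizes the control-affine systems that admit MRP-like parameters. Any local design with a Hurwitz linearization can be kept unchanged near the origin of the chart.
2. At most $n+1$ parameter sets per state are needed when one input field has no zero. Theorem 2 shows that this number is optimal, and that no two-valued analogue of the MRP exists on $\mathrm{SO}(d)$ for $d\ge4$.
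3. Theorem 3 extends the path-lifting algorithm and the transfer of exponential stability in [1] to every such chart.
4. The corollaries treat non-affine systems with constrained inputs, analytic feedback, linear closed-loop dynamics and input disturbances.

These are existence results for regulation to an equilibrium. The construction uses high gain, and no claim is made about efficiency or about optimality of the trajectories.

### D. Organization

Section II fixes notation and assumptions. Section III states the existence theorem and the lower bound. Section IV defines the lifter, and Section V transfers stability to the base space. Section VI gives applications, and Section VII concludes. The proofs are in the appendices.

## II. Notation and Preliminaries

Let $M$ be a connected smooth manifold without boundary, of dimension $n\ge2$. Consider

$$\dot x=f_u(x):=f(x)+\sum_{a=1}^m u_a\,g_a(x),\qquad u\in\mathbb R^m, \tag{1}$$

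where the vector fields are smooth and $f(x_*)=0$. Trajectories are generated by piecewise continuous controls. The system is *steerable* if every state can be steered into every neighborhood of $x_*$. Its linearization is taken at $(x_*,0)$.

A *closed-loop field* is a vector field $x\mapsto f_{k(x)}(x)$ with $k$ smooth. For a vector field $X$, we write $X\phi$ for the derivative of a function $\phi$ along $X$, and $e^{tX}$ for its flow. Hybrid systems are understood as in [18].

Two assumptions are used.

- **(A1)** For some $\kappa\le m$, the fields $g_1,\dots,g_\kappa$ have no common zero.
- **(A2)** There is no embedded arc to which $f,g_1,\dots,g_m$ are all tangent.

Assumption (A2) holds if the Lie algebra of the system has rank at least two everywhere, because brackets of fields tangent to an arc are tangent to it. If $g_1$ and $g_2$ are everywhere independent, both assumptions hold with $\kappa=1$.

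**Definition 1.** A *Rodrigues chart* for (1) is a pair $(\pi,k)$ with the following properties. The map $\pi:\mathbb R^n\to M$ is a surjective local diffeomorphism with $\pi(0)=x_*$. The map $k:\mathbb R^n\to\mathbb R^m$ is smooth, with $k(0)=0$. The lifted closed loop

$$\dot\vartheta=X(\vartheta):=d\pi(\vartheta)^{-1}f_{k(\vartheta)}(\pi(\vartheta)) \tag{2}$$

satisfies, for some $\lambda>0$,

$$\vartheta^\top X(\vartheta)\le-\lambda\|\vartheta\|^2\qquad\text{for all }\vartheta\in\mathbb R^n. \tag{3}$$

The *multiplicity* of the chart is $\sup_x|\pi^{-1}(x)|$.

For the kinematics $\dot R=R[u]_\times$, the MRP map with $k(\vartheta)=-\vartheta$ gives $X(\vartheta)=-\frac14(1+\|\vartheta\|^2)\vartheta$. This is a Rodrigues chart of multiplicity two.

## III. Existence and Multiplicity of the Map $\pi:\mathbb R^n\to M$

**Theorem 1.** Under (A1) and (A2), the following statements are equivalent.

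(a) System (1) is steerable and its linearization is stabilizable.

(b) System (1) has a Rodrigues chart.

(c) System (1) has a Rodrigues chart of multiplicity at most $n+\kappa$.

Moreover, let $k_0$ be any smooth feedback defined near $x_*$, with $k_0(x_*)=0$ and a Hurwitz closed-loop linearization. The chart in (c) can be chosen so that $k=k_0\circ\pi$ near $0$.

*Proof:* See Appendix I.

Thus, under (A1) and (A2), the only global obstruction to extending a local exponential design smoothly is that the extension may take several values. The number of values is bounded independently of the dynamics, even when $M$ is not compact. The next result bounds it from below.

**Theorem 2.** Let $\pi:E\to M$ be a surjective local diffeomorphism from a contractible manifold, with at most $N$ points in each fibre. Then every product of $N$ positive-degree classes in $H^*(M;\mathbb R)$ vanishes. Consequently:

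1. For $\dot x=u$ on the torus $\mathbb T^n$, the least multiplicity of a Rodrigues chart is exactly $n+1$.
2. Every Rodrigues chart on $\mathrm{SO}(d)$ has multiplicity at least $\lfloor d/2\rfloor+1$.
3. For each $n\ge3$, some system on $\mathbb R^n$ satisfies (A1), (A2) and (a), and all of its Rodrigues charts have multiplicity at least $n$.

*Proof:* See Appendix II.

Item 3 shows that covering maps cannot replace local diffeomorphisms in Theorem 1, since every connected covering of $\mathbb R^n$ has one sheet.

## IV. Hybrid Path-Lifting Algorithm

Fix a Rodrigues chart and a hysteresis parameter $\delta>0$. Define

$$\mu(x):=\min\{\|\vartheta\|:\pi(\vartheta)=x\},\qquad \Upsilon(x):=\{\vartheta\in\pi^{-1}(x):\|\vartheta\|=\mu(x)\},$$

$$\mathcal C:=\{\vartheta:\|\vartheta\|\le(1+\delta)\mu(\pi(\vartheta))\},\qquad \mathcal D:=\{\vartheta\ne0:\|\vartheta\|\ge(1+\delta)\mu(\pi(\vartheta))\}.$$

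The chart-space system $\mathcal H_2$ flows by (2) on $\mathcal C$ and jumps by $\vartheta^+\in\Upsilon(\pi(\vartheta))$ on $\mathcal D$. For the MRP, $\mathcal D=\{\|\vartheta\|^2\ge1+\delta\}$. This is the shadow switch of [1], with a rescaled parameter.

The base-space system uses a discrete memory $q\in\mathbb N$. Choose closed balls $B_q\subset\mathbb R^n$ whose interiors cover $\mathbb R^n$, such that:

- the concentric balls $3B_q$ form a locally finite family;
- $\pi$ is injective near each $3B_q$, with inverse $\sigma_q$;
- $B_0$ is centered at $0$, and no other $3B_q$ contains $0$.

The system $\mathcal H_1$ has state $(x,q)$ and output $\vartheta=\sigma_q(x)$, defined for $x\in\pi(3B_q)$. It obeys three rules.

- **Flow.** If $\vartheta\in2B_q\cap\mathcal C$, then $\dot x=f_{k(\vartheta)}(x)$ and $\dot q=0$.
- **Memory update.** If $\vartheta\in3B_q\setminus\operatorname{int}2B_q$, then $q^+$ is any index with $\vartheta\in B_{q^+}$.
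- **Shadow switch.** If $\vartheta\in\mathcal D$ or $x\notin\pi(\operatorname{int}3B_q)$, then $q^+$ is any index such that $B_{q^+}$ meets $\Upsilon(x)$.

The state $x$ does not jump. When several rules apply, any of them may be used.

**Lemma 1.** The function $\mu$ is continuous and proper, and $\mu(\pi(\vartheta))=\|\vartheta\|$ near $0$. Both $\mathcal H_1$ and $\mathcal H_2$ satisfy the hybrid basic conditions [18, Assumption 6.5].

*Proof:* See Appendix III.

## V. Equivalence of Stability Results in the Chart and Base Spaces

**Theorem 3.** For every Rodrigues chart and every $\delta>0$:

1. Every solution to $\mathcal H_2$ satisfies $\|\vartheta(t,j)\|\le e^{-\lambda t}(1+\delta)^{-j}\|\vartheta(0,0)\|$.
2. After at most one initial jump, the output of a solution to $\mathcal H_1$, with memory updates deleted, is a solution to $\mathcal H_2$. Every solution to $\mathcal H_2$ arises in this way.
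3. Every maximal solution to $\mathcal H_1$ exists for all $t\ge0$, jumps finitely often, and satisfies
$$\mu(x(t))\le(1+\delta)e^{-\lambda t}\mu(x(0)). \tag{4}$$
The point $(x_*,0)$ is robustly globally asymptotically stable for $\mathcal H_1$.

*Proof:* See Appendix III.

The function $\mu$ is comparable to the distance to $x_*$ on compact sets, and (4) does not depend on the initial memory. A state that starts near $x_*$ therefore stays near it, which rules out unwinding. Shadow switches are needed only for this uniformity. From any initial lift, (2) converges without switching, with an input that is smooth in time.

## VI. Applications

Adding integrators removes (A1), (A2) and the affine structure.

**Corollary 1.** Let $\dot x=F(x,v)$ be a smooth system on $M$, with $v$ in a connected open set $U\subset\mathbb R^p$, $p\ge1$, and $F(x_*,v_*)=0$. Suppose that it is steerable and has a stabilizable linearization at $(x_*,v_*)$. Add a dummy input if $p=1$, and append the integrators $\dot v=u$. The extended system, of dimension $n'=n+\max\{p,2\}$, has a Rodrigues chart of multiplicity at most $n'+1$.

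Since $v$ remains in $U$, input constraints are respected. The next two results bring tools of smooth Euclidean design to the global problem.

**Corollary 2.** Let $(\pi,k)$ be a Rodrigues chart.

1. If $M$ and (1) are real analytic, $k$ can be replaced by a feedback that is analytic in the structure induced by $\pi$, with rate $\lambda/2$ in (3). All its branches are then analytic continuations of one germ at $x_*$.
2. If the eigenvalues of $\mathbf A:=dX(0)$ are nonresonant, a diffeomorphism of $\mathbb R^n$ onto an open subset of $\mathbb R^n$ transforms (2) into $\dot\xi=\mathbf A\xi$.

When the linearization of (1) is controllable, the choice of $k_0$ in Theorem 1 can always ensure nonresonance.

**Corollary 3.** Let $(\pi,k)$ be a Rodrigues chart, and set $\ell_a(\vartheta):=\vartheta^\top d\pi(\vartheta)^{-1}g_a(\pi(\vartheta))$. With the input $u=k(\vartheta)-\ell(\vartheta)+d(t)$, every solution to $\mathcal H_1$ satisfies

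$$\mu(x(t))\le(1+\delta)e^{-\lambda t}\mu(x(0))+\frac{\|d\|_\infty}{2\sqrt\lambda}.$$

*Proofs:* See Appendix IV.

## VII. Conclusion

Under (A1) and (A2), the MRP architecture is available exactly for steerable systems with a stabilizable linearization. One Euclidean chart, one smooth feedback and a switch to the representative of smallest norm suffice. What does not generalize is the number two: in dimension $n$, as many as $n+1$ representatives may be required. This paper does not decide whether $n+\kappa$ can always be lowered to $n+1$ when $\kappa>1$.

## Appendix I. Proof of Theorem 1

Clearly (c) implies (b). If (b) holds, solutions of (2) project to trajectories that converge to $x_*$. By (3), $dX(0)$ is Hurwitz, so the linearization is stabilizable. This gives (a).

Now assume (a), and fix $k_0$ as in the statement. Steps A–E build a tree of compact sets that covers $M$ and overlaps at most $n+\kappa$ times. Steps F and G thicken this tree into a chart.

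### A. Conventions

Let $X_0$ be the closed-loop field of $k_0$. Choose coordinates $y$ centered at $x_*$ such that $y^\top X_0(y)\le-\lambda\|y\|^2$ on a ball $\mathbb B^*$. Fix a complete Riemannian metric on $M$. Let $K_\nu$ be the closed metric ball of radius $\nu$ about $x_*$, with $K_\nu=\emptyset$ for $\nu<0$.

By (A1), $M$ is covered by closed sets $F_a\subset M_a:=\{g_a\neq0\}$, for $a\le\kappa$. On $M_a$, let $h_a$ be a positive multiple of $g_a$ that is complete, has speed at most $1$, and has no periodic orbit of period at most $4$. To obtain it, normalize $g_a$ in a complete metric on $M_a$ that dominates the given one and whose balls of radius $4$ lie in flow boxes of $g_a$.

Call $x$ *planar* if $f,g_1,\dots,g_m$ span at least two dimensions at $x$. We use four facts.

- **(F1)** Planar points are dense along every smooth trajectory with nonzero velocity, and along every orbit of $h_a$. Otherwise all the fields would be tangent to a subarc, contradicting (A2).
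- **(F2)** At a planar point $x$, the set $\{u:f_u(x)\neq0\}$ is connected. Its complement is empty or is an affine subspace of codimension at least two.
- **(F3)** At a planar point $x$, each nonzero $f_u(x)$ is independent of some $g_a(x)$. Likewise, each nonzero $g_a(x)$ is independent of some $f_u(x)$.
- **(F4)** Compact orbit segments of $h_a$ are uniform limits of reparametrized trajectories. Use $f+\Lambda h_a$ with $\Lambda\to\infty$.

### B. Gates and ramps

Let a closed-loop field $X$ be independent, at a point $p$, of a field $g$ taken among the $g_a$ and $h_a$. A *gate* at $p$ is a system of coordinates $(s,w,z)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ centered at $p$, such that

$$gs=0,\qquad gw=0,\qquad gz\ne0,\qquad Xs>0,\qquad Xz=0,$$

and the $X$-orbit through $p$ is the $s$-axis. To construct it, take $(s,w)$ to be independent first integrals of $g$ with $Xs>0$. Take $z$ to be a first integral of $X$ with $gz\neq0$. Then subtract from $w$ its value along the orbit, viewed as a function of $s$.

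Fix a smooth function $\theta$ that equals $1$ to the left of a short interval ending at $0$, is positive on $(-\infty,0)$, and vanishes on $[0,\infty)$. For $\eta\in[0,1)$ and $b\in\mathbb R$, put $\theta_\eta(s):=\eta+(1-\eta)\theta(s-b)$. The *$(\eta,c)$-ramp* ending at $b$ is the field

$$X+\frac{\theta_\eta'(s)}{\theta_\eta(s)}\,(z-c)\,\frac{Xs}{gz}\,g .$$

Along its orbits,

$$z-c=\theta_\eta(s)\,(z^{\rm in}-c),\qquad \frac{dw}{ds}=\frac{Xw}{Xs}(s,w,z), \tag{5}$$

where $z^{\rm in}$ is the value of $z$ before the ramp.

For $\eta>0$, the ramp is a smooth closed-loop field that equals $X$ outside the ramp interval. For $\eta=0$, the field is defined only for $s<b$. However, (5) still defines smooth trajectories of (1), and these lie in $\{z=c\}$ for $s\ge b$. By (5), the orbits depend continuously on $\eta\in[0,1)$, $b$, $c$ and the initial point.

### C. Links and routes

A *link* $i$ has the following data:

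- a smooth feedback on $M$, with closed-loop field $X_i$;
- an embedded orbit segment $\gamma_i$ of $X_i$;
- a gate $(s_i,w_i,z_i)$ centered on $\gamma_i$, such that $\gamma_i$ starts at $s_i=-\epsilon_i$;
- a radius $r_i$ and a level $c_i\in(-r_i,r_i)$.

Its *inlet* is $\Sigma_i:=\{s_i=-\epsilon_i,\ \|w_i\|<r_i,\ |z_i|<r_i\}$. Let $D_i$ be the open subset of the gate swept by the orbits from $\Sigma_i$ while $|s_i|<\epsilon_i$. The *dock* is $A_i:=D_i\cap\{z_i=c_i\}$.

Every link except the root has a parent $\hat\imath$. The segment $\gamma_i$ ends in a small coordinate box of the parent's gate, on which the two feedbacks agree. This box contains a ramp ending at $s_{\hat\imath}=b_i$. The *$(\eta,c)$-orbits* of the link start at the inlet, follow $X_i$ to the box, then follow the $(\eta,c)$-ramp, and stop at $s_{\hat\imath}=b_i$. Two conditions are required.

- **(L1)** Up to the box, the orbits from a neighborhood of $\overline{\Sigma_i}$ fill an embedded flow tube that contains $D_i$ and lies outside the box. For $(\eta,c)$ near $(0,c_{\hat\imath})$, they then stay in the box until they stop.
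- **(L2)** The $(0,c_{\hat\imath})$-orbits from $\overline{\Sigma_i}\cap\{z_i=c_i\}$ end in $D_{\hat\imath}$, and hence in $A_{\hat\imath}$.

Let $Z_i$ be the compact union of the orbits in (L2).

The root is link $0$. Choose $a$ with $x_*\in F_a$. By (F1), there is a planar point $p_0\neq x_*$ on the forward $h_a$-orbit of $x_*$, inside $\mathbb B^*$. By (F3), $X_0$ has a gate at $p_0$. Set $c_0=0$, and let the orbits run forever. Since $\|y\|$ strictly decreases, a small inlet gives an embedded tube. Let $Z_0$ consist of $x_*$ and the forward orbits from $\overline{\Sigma_0}\cap\{z_0=0\}$. This set is compact.

**Lemma 2.** Let $p$ be planar, let $f_{u^0}(p)\ne0$, let $W$ be open, and let $q\in A_i\cap W$. Suppose that every neighborhood of $q$ can be reached from $p$ within $W$. Then some trajectory in $W$ has a smooth control and nonzero velocity, starts at $p$ with control $u^0$, and has a final portion that lies in $A_i$ and is generated by the feedback of link $i$.

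*Proof.* Place a short $(0,c_i)$-ramp just downstream of $q$. It leaves the orbit of $q$ unchanged. It therefore carries a neighborhood $O$ of $q$ into $A_i$, within $W$ and with $\dot s_i>0$.

Reach $O$ by a piecewise constant control that begins with a short piece equal to $u^0$. Discard the pieces on which the state is stationary. Using (F1), shorten the remaining pieces slightly, one after another, so that each ends at a planar point. Then append the trajectory through the ramp.

By (F2), each jump of the control can be replaced by a fast smooth transition along which the velocity does not vanish. If all these changes are small enough, the velocity stays nonzero, the trajectory stays in $W$, and it still enters $O$. ∎

### D. Construction of the tree

A *leaf of type $a$* is a link whose gate uses $g=h_a$, together with a disc

$$\Delta:=\{z=c,\ s^2+\|w\|^2\le\varrho^2\}\subset A$$

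and an embedded flow box

$$T:=\{e^{th_a}(s,w,0):\ s^2+\|w\|^2<\varrho_0^2,\ |t|<3/2\},\qquad \varrho<\varrho_0<\epsilon .$$

The functions $s$ and $w$ extend to $T$ as first integrals of $h_a$. Leaves have no children, and they must satisfy a third condition.

- **(L3)** The box $T$ contains $e^{th_a}\Delta$ for $|t|\le1$. It misses the ramp box, and it meets the tube only in the part of the gate where $|s|<\epsilon$.

A leaf *catches* $x$ if $e^{th_a}x$ lies in the relative interior of $\Delta$ for some $t\in(0,1)$.

At stage $\nu=1,2,\dots$, we add finitely many links so that, for each $a$, every point of $F_a\cap K_\nu$ is caught by a leaf of type $a$.

Fix $a$ and a point $x\in F_a\cap K_\nu$ at distance at least $\nu-1$ from $x_*$. By (F1) and (F3), there are $t\in(0,1)$ and $u^0$ such that $p:=e^{th_a}x$ is planar and $f_{u^0}(p)$ is independent of $h_a(p)$.

We claim that Lemma 2 applies with $W=M\setminus K_{\nu-5}$ and the dock of an earlier link that is not a leaf.

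- If $\nu=1$, steer close to $x_*$, and use (F4) to approach $p_0\in A_0$.
- If $\nu>1$, steer toward $x_*$ and stop at the first point that lies in $K_{\nu-1}$. This point is at distance at least $\nu-2$ from $x_*$, and an earlier leaf catches it. Use (F4) to approach that leaf's disc. Then follow approximately an orbit in its set $Z$ to the dock of its parent. Each of these two moves has diameter at most $1$, up to an arbitrarily small error.

Let $\gamma$ be the trajectory given by Lemma 2, extended slightly backward in time. Using (F1), divide it at planar points $p=\gamma(t_0),\dots,\gamma(t_J)$, with $\gamma(t_J)$ inside the final portion. Make the pieces so short that each has diameter less than $1$ and remains embedded when slightly extended. The first piece should also meet the embedded arc $\{e^{th_a}p:|t|\le3/2\}$ only at $p$.

Turn the pieces into links, working from the last to the first. The parent of each is the link built just before it, and the parent of the last piece is the earlier link above. For each piece:

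1. Extend the control along the piece to a smooth feedback that agrees with the parent's feedback near the end of the piece.
2. Use (F3) to place a gate at its initial point. For the first piece, use $g=h_a$.
3. Set $c=0$, and end the ramp at the end of the piece.

The ramp does not alter the central orbit. Hence (L1) and (L2) hold once the box, $\epsilon$ and $r$ are small. The first piece becomes a leaf that catches $x$, and (L3) holds when its tube and $T$ are thin. We also keep each new set $Z$ inside $W$ and of diameter less than $1$.

All these properties are open in the parameters $b,c,\varrho$ of the new links. So there are a neighborhood of $x$ and an open box of parameters for which the properties hold and the whole neighborhood is caught. By compactness, finitely many such chains complete stage $\nu$.

It remains to fix their parameters. This is done one parameter at a time, parents before children, and in the order $b,c,\varrho$ within a link. To each parameter we attach finitely many smooth functions on open subsets of $M$. These functions depend only on parameters fixed earlier.

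- To $b_i$, attach $s_{\hat\imath}$.
- To $c_i$, attach the extension of $z_i$ that is constant along $(0,c_{\hat\imath})$-orbits. By (L1), it is well defined before the orbits stop.
- If $i$ is a leaf, also attach to $c_i$ the functions $z_i\circ\mathrm{pr}_{i'}$, for all earlier leaves $i'$ of the same type. Here $\mathrm{pr}_{i'}$ projects $T_{i'}$ along $h_a$ onto $\{z_{i'}=c_{i'}\}$.
- To $\varrho_i$, attach $(s_i^2+\|w_i\|^2)^{1/2}$ on the part of $T_i$ where it is positive.

The *wall* of a parameter is the union of the level sets of its functions at the chosen value. The first wall is the regular level set $\{z_0=0\}$ in the root's tube.

Suppose inductively that level sets taken from any $j$ distinct earlier walls intersect in a submanifold of codimension $j$, or not at all. By Sard's theorem, almost every value is regular for the new functions on $M$ and on each of these finitely many submanifolds. Choose such a value in the permitted box, different from the values of the new functions at $x_*$. The inductive property is preserved. In particular,

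$$\text{no point lies on } n+1 \text{ walls, and } x_* \text{ lies on none.} \tag{6}$$

### E. Counting overlaps

For a leaf $i$ of type $a$, define its *cell* $C_i$. A point $x$ belongs to $C_i$ if $e^{th_a}x\in\Delta_i$ for some $t\in[0,1]$, and no point $e^{t'h_a}x$ with $0<t'<t$ lies in the interior of a disc of type $a$. By (L3), this *hitting time* $t$ is unique.

An interior hit is transversal, so it persists when $x$ is perturbed. Hence $C_i$ is compact. By definition, it contains the $h_a$-segment from each of its points to $\Delta_i$.

Set $\hat Z_i:=Z_i\cup C_i$ for leaves, and $\hat Z_i:=Z_i$ for the other links. The sets added at stage $\nu$ avoid $K_{\nu-6}$, so the family $(\hat Z_i)$ is locally finite. In particular, each link has finitely many children. Each point of $F_a$ has a first interior hit at a time in $(0,1)$. Therefore the cells cover $M$.

We claim that each point $x$ lies in at most $n+\kappa$ of the sets $\hat Z_i$. Suppose first that $x\ne x_*$.

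- If $x\in Z_i$, then $x$ lies on the wall of $b_i$ or of $c_i$. This includes the points of $C_i$ with hitting time $0$.
- If $x\in C_i$ hits the boundary of $\Delta_i$, then $x$ lies on the wall of $\varrho_i$.
- Every other cell containing $x$ corresponds to an interior hit at a positive time. For a fixed type, these times are all equal, by the definition of the cells. So for each such leaf $i$, except the earliest one $i'$ of that type, we have $z_i(\mathrm{pr}_{i'}x)=c_i$. Thus $x$ lies on the wall of $c_i$.

All but at most $\kappa$ of the indices therefore provide distinct walls through $x$, and (6) proves the claim. At $x_*$, the same argument gives at most $\kappa+1$ indices, including the root.

There are open sets $N_i\supset\hat Z_i$ with the same bound on overlaps. To see this, choose $\rho(x)>0$ so that the ball of radius $2\rho(x)$ about $x$ meets only those sets $\hat Z_i$ that contain $x$. Let $N_i$ be the union of the open balls of radius $\rho(x)$ with centers $x\in\hat Z_i$. If several such balls share a point, the center of the largest belongs to all the corresponding sets $\hat Z_i$.

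### F. Thickening the tree

Choose a closed coordinate ball $\mathbb B\subset N_0\cap\mathbb B^*$ about $x_*$ that misses $\overline{D_0}$, and let $S:=\partial\mathbb B$. Choose $\delta_0>0$ so small that the $X_0$-orbits from $\Sigma_0\cap\{|z_0|<\delta_0\}$ stay in $N_0$ until they reach $S$. Let $P_0$ be the open set that they sweep, and put $Y_0:=X_0$.

Proceed from parents to children. Suppose that $\delta_i$ has been chosen, and let $D_i':=D_i\cap\{|z_i-c_i|<\delta_i\}$. For the children $j$ of $i$, choose pairwise distinct levels $\tilde c_j$ close to $c_i$. Then choose small numbers $\eta_j>0$ and $\delta_j>0$.

Let $P_j$ be the open set swept by the $(\eta_j,\tilde c_j)$-orbits from $\Sigma_j\cap\{|z_j-c_j|<\delta_j\}$. Let $Y_j$ be their closed-loop field. By (L1), (L2) and the continuity in (5), these choices can ensure that:

- $P_j\subset N_j$, and $P_j$ is an embedded flow tube;
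- its orbits end in $D_i'\subset P_i$;
- at their endpoints, $z_i$ is so close to $\tilde c_j$ that different children give disjoint ranges of $z_i$.

Since $z_i$ is constant along the orbits in $D_i$, **different children feed different orbits of their parent**. Each such orbit crosses $\{s_i=b_j\}$ only once in $D_i$, so different orbits of one child also remain different. The feedbacks join smoothly there, because the ramp term vanishes for $s_i\ge b_j$.

For a leaf $j$ of type $a$, one more modification is needed to take in the cell. Let $\zeta$ be the function on $T_j$ with $h_a\zeta=1$ that vanishes on $\{z_j=c_j\}$ near the disc. Let $\chi:M\to[0,1]$ be smooth, compactly supported in $T_j$, and equal to $1$ near $\{e^{-th_a}\Delta_j:0\le t\le1\}$. On $T_j$, use the closed-loop field

$$X_j-\Lambda\chi\zeta h_a .$$

By (L3), this joins smoothly with $Y_j$ on the rest of the tube.

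The field $X_j$ is tangent to $\{\zeta=0\}$, so $|X_j\zeta|\le L|\zeta|$ on the support of $\chi$, for some constant $L$. Consider an orbit that starts in $C_j$, over the time interval $[0,\Lambda^{-1/2}]$. The coordinates $(s,w)$ change by $O(\Lambda^{-1/2})$, while $|\zeta|$ decreases monotonically to $O(e^{-\sqrt\Lambda})$. For large $\Lambda$, the orbit thus stays close to an $h_a$-segment contained in $C_j$, and it arrives in $D_j'$ close to $\Delta_j$.

From then on, $|z_j-c_j|$ cannot increase in the gate, so the added term is $O(\Lambda e^{-\sqrt\Lambda})$. The orbit follows an $X_j$-orbit in $A_j$ closely, and it passes beyond $T_j$ while still in $D_j'$. By (L3), it then runs along the tube to its end. These estimates are uniform on $C_j$.

Fix a large $\Lambda$. All orbits from some open neighborhood of $C_j$ then stay in $N_j$ and finish along the tube. Redefine $P_j$ as the open set that they sweep, and $Y_j$ as the modified field. Now $C_j\subset P_j\subset N_j$, and the statements about endpoints still hold.

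### G. Assembling the chart

A point of a leaf's set $P_j$ follows $Y_j$, then the field of the parent, and so on. After finitely many links it arrives at $S$. By Step F, the arrival point $\sigma\in S$ determines the leaf and the entire orbit.

Glue $\operatorname{int}\mathbb B$ to $S\times\mathbb R$ by identifying $(\sigma,t)$, for $t<0$, with $e^{-tX_0}\sigma$. The result is a Hausdorff manifold. Let $E$ be the subset consisting of $\operatorname{int}\mathbb B$ and all pairs $(\sigma,t)$, $t\ge0$, such that some point of a leaf's set $P_j$ arrives at $\sigma$ after a time greater than $t$. The sets $P_j$ are open and all crossings are transversal, so $E$ is open.

Define $\pi(\sigma,t)$ as the position of that orbit $t$ time units before arrival, and $k(\sigma,t)$ as the control applied at that instant. On $\operatorname{int}\mathbb B$, let $\pi$ be the inclusion and let $k=k_0$.

The feedbacks join smoothly, so $k$ is smooth. The map $\pi$ is a local diffeomorphism, since it is locally a composition of flows and of transition maps between transversal sections. The lifted closed loop $X$ equals $-\partial_t$ on the pairs $(\sigma,t)$ and $X_0$ on $\operatorname{int}\mathbb B$. Hence all its orbits converge to $x_*$. The map $\pi$ is onto because the cells cover $M$.

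Assign each point of $E$ to the link that it is traversing. Junction points go to the parent, and points over $\mathbb B$ at the end of the root go to the root. A position within link $i$ determines the rest of the orbit. So $\pi$ is injective on the points assigned to $i$, and it maps them into $N_i$. By Step E, every fibre has at most $n+\kappa$ points.

It remains to identify $E$ with $\mathbb R^n$. Let $\mathbb B'\subset\operatorname{int}\mathbb B$ be a smaller concentric ball. Choose a smooth $\phi:E\to(0,1]$, equal to $1$ on $\mathbb B'$, such that $\phi X$ is complete. It suffices to make $\phi X$ bounded in a complete metric on $E$.

On $\mathbb R^n$, let $\hat X(y):=\psi(y)X_0(y)-(1-\psi(y))\lambda y$. Here $\psi$ is a cutoff with values in $[0,1]$, supported in $\mathbb B$ and equal to $1$ on $\mathbb B'$. This field is complete and satisfies (3).

The two complete fields agree on the forward invariant ball $\mathbb B'$, and all their orbits enter it. Therefore

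$$\Psi:=e^{-t\hat X}\circ e^{t\phi X},$$

evaluated at each point for sufficiently large $t$, is a well-defined diffeomorphism $E\to\mathbb R^n$. Its inverse is obtained by exchanging the two fields. It is the identity on $\mathbb B'$, and it carries $X$ to $\hat X/(\phi\circ\Psi^{-1})$. Since $\phi\le1$, this field satisfies (3). Thus $(\pi\circ\Psi^{-1},k\circ\Psi^{-1})$ is the required chart. ∎

## Appendix II. Proof of Theorem 2

Choose local sections $\sigma_\alpha$ of $\pi$ over a locally finite open cover of $M$, and a subordinate partition of unity $\psi_\alpha$. Let $\omega$ be a closed form of positive degree. Since $E$ is contractible, $\pi^*\omega=d\beta$ for some form $\beta$. Then

$$\omega':=\omega-d\sum_\alpha\psi_\alpha\,\sigma_\alpha^*\beta=-\sum_\alpha d\psi_\alpha\wedge\sigma_\alpha^*\beta$$

represents the same class as $\omega$.

Fix $x\in M$, and group the terms by the point $e=\sigma_\alpha(x)\in\pi^{-1}(x)$. Sections through the same point agree near $x$. Hence $\omega'(x)$ lies in the ideal generated by the covectors

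$$\xi_e:=\sum_{\alpha:\ \sigma_\alpha(x)=e}d\psi_\alpha(x).$$

These covectors do not depend on $\omega$. There are at most $N$ of them and their sum is zero, so they span at most $N-1$ dimensions. A product of $N$ elements of this ideal is zero. This proves the first assertion.

The real cohomology rings of $\mathbb T^n$ and $\mathrm{SO}(d)$ are exterior algebras on $n$ and $\lfloor d/2\rfloor$ generators, respectively. This gives item 2. Together with Theorem 1 for $\kappa=1$, it gives item 1.

For item 3, embed $Q\cong\mathbb T^{n-1}$ in $\mathbb R^n$ as the regular zero set of a smooth function $\varphi$, and choose $x_*\in Q$. Let $f=-\varphi\nabla\varphi$, and take as input fields

$$\varphi\,e_a,\qquad \|\nabla\varphi\|^2e_a-(\partial_a\varphi)\nabla\varphi,\qquad a=1,\dots,n,$$

where $e_a$ are the coordinate vectors. These fields span $\mathbb R^n$ off $Q$, and they span the tangent space of $Q$ on $Q$. So (A1) and (A2) hold. The system is steerable, because $Q$ is connected and bounds both components of its complement. In the linearization, the tangential directions are controllable and the normal mode is stable. So (a) holds.

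For any Rodrigues chart, $\pi^{-1}(Q)$ is a closed invariant submanifold containing $0$. The flow carries each of its compact subsets into a small disc about $0$, so it is contractible. The first assertion, applied to $\pi^{-1}(Q)\to Q$, gives multiplicity at least $n$. ∎

## Appendix III. Proofs of Lemma 1 and Theorem 3

*Lemma 1.* Fibres of $\pi$ are closed and nonempty, so the minimum defining $\mu$ is attained. The sublevel set $\{\mu\le r\}$ is the image of a closed ball, so $\mu$ is proper and lower semicontinuous. Local sections of $\pi$ show that it is upper semicontinuous.

The map $\pi$ is injective on a ball about $0$. For $\vartheta$ in that ball, any other preimage of $\pi(\vartheta)$ lies outside it. Hence $\mu(\pi(\vartheta))=\|\vartheta\|$ there. In particular, $\mathcal D$ is closed and misses a neighborhood of $0$.

Continuity of $\mu$ makes $\Upsilon$ outer semicontinuous and locally bounded. The balls $B_q$ are closed and locally finite, so the jump maps have the same properties, with nonempty values. All flow and jump sets are closed, and the flow maps are continuous. Embedding $M$ as a closed submanifold of a Euclidean space gives the basic conditions. ∎

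*Theorem 3.* Flows obey (3), and each jump from $\mathcal D$ divides $\|\vartheta\|$ by at least $1+\delta$. This proves item 1.

After any jump of $\mathcal H_1$, one has $\vartheta\in B_q$. Flows keep $\vartheta$ in $2B_q$. So the condition $x\notin\pi(\operatorname{int}3B_q)$ can hold only initially. Memory updates leave $\vartheta$ unchanged, and all later shadow switches are jumps of $\mathcal H_2$. Conversely, a solution to $\mathcal H_2$ becomes a solution to $\mathcal H_1$ by inserting a memory update whenever $\vartheta$ reaches the boundary of $2B_q$. This proves item 2.

When the first flow begins, $\vartheta\in\mathcal C$, so $\|\vartheta\|\le(1+\delta)\mu(x(0))$. Since $\mu(x)\le\|\vartheta\|$, item 1 gives (4).

Take a small ball about $0$ that lies in $B_0$ and misses $\mathcal D$ and every other $3B_q$. Once $\vartheta$ is in this ball, $q=0$ and no further jump occurs. By item 1, reaching the ball takes a bounded time and a bounded number of shadow switches. Between any jump and a memory update that follows it, $\vartheta$ must travel from $B_q$ to the boundary of $2B_q$. On a compact set, this takes a time bounded away from zero. So there are finitely many jumps.

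Solutions are bounded, and flow is possible wherever no jump is enabled. Maximal solutions therefore exist for all $t\ge0$. The point $(x_*,0)$ is stable and attracts all of them.

For a hybrid system satisfying the basic conditions, global asymptotic stability of a compact set is robust to sufficiently small state-dependent perturbations of the data [18, Theorems 6.30 and 7.21]. This completes item 3. ∎

## Appendix IV. Proofs of the Corollaries

*Corollary 1.* The extended system is control-affine and has two everywhere independent input fields. So (A1) and (A2) hold with $\kappa=1$. The Hautus test shows that adding integrators preserves stabilizability.

Since $U$ is connected, a piecewise constant control can be approximated in $L^1$ by smooth controls with prescribed initial and final values, all lying in one compact subset of $U$. Hence the extended system is steerable to $(x_*,v_*)$. Theorem 1 now applies. ∎

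*Corollary 2.* Give $\mathbb R^n$ the analytic structure induced by $\pi$. By Grauert's theorem [19], it has a proper analytic embedding $\xi$ into a Euclidean space, and we may take $\xi(0)=0$. Extend $k$ smoothly to that space. Since $k(0)=0$, we can write $k=\sum_i\xi_ik_i$ with smooth $k_i$.

By Whitney's theorem [20], each $k_i$ can be approximated by an analytic function within any prescribed positive continuous error. The ratio $\|\xi(\vartheta)\|/\|\vartheta\|$ is locally bounded. So the errors can be chosen to change $X$ by at most $\lambda\|\vartheta\|/2$. The statement on analytic continuation follows because $\mathbb R^n$ is connected. This proves item 1.

For item 2, Sternberg's theorem [21] gives a local diffeomorphism $\psi$ at $0$ that conjugates $X$ to its linear part, since that part is Hurwitz and nonresonant. The formula $\xi(\vartheta)=e^{-\mathbf At}\psi(e^{tX}\vartheta)$, for large $t$, extends $\psi$ to an injective local diffeomorphism on $\mathbb R^n$ with the same conjugacy property. ∎

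*Corollary 3.* This is the damping redesign of [22]. Along flows,

$$\tfrac{d}{dt}\|\vartheta\|^2\le-2\lambda\|\vartheta\|^2-2\|\ell\|^2+2\ell^\top d\le-2\lambda\|\vartheta\|^2+\tfrac12\|d\|^2 .$$

Jumps do not increase $\|\vartheta\|$. Integrating and arguing as for (4) gives the estimate. ∎
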